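# A Short Proof of the Local Near-Quadratic Convergence of Riemannian Interior Point Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Obara, Okuno, and Takeda proved that a class of Riemannian interior point methods converges locally superlinearly with one linear system per outer iteration, and near-quadratically under a specific update of the barrier parameter. We give a short, self-contained proof of this theorem. One linearization at the solution shows that the error of the extrapolated point is the barrier parameter times a fixed vector, up to a second-order remainder. Strict feasibility, the stopping conditions, and the convergence rates all follow from this formula. The argument does not construct the central path. It also removes the assumption that the retraction is second order, and it needs the Lipschitz condition on the Hessians at one base point only. The corresponding result for the interior point trust region method follows as a corollary.

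**Keywords** Riemannian optimization · Interior point method · Newton method · Local convergence

**Mathematics Subject Classification** 65K05 · 90C30

## 1 Introduction

This paper concerns the Riemannian nonlinear optimization problem (RNLO)

$$
\begin{aligned}
\underset{x\in\mathcal M}{\text{minimize}}\quad & f(x)\\
\text{subject to}\quad & g_i(x)\ge 0,\quad i\in\mathcal I:=\{1,\dots,m\},\\
& h_j(x)=0,\quad j\in\mathcal E:=\{1,\dots,n\}.
\end{aligned}
\tag{1}
$$

Here, $\mathcal M$ is a Riemannian manifold of dimension $d$, and $f,g_i,h_j\colon\mathcal M\to\mathbb R$ are of class $C^2$.

Primal-dual interior point methods (IPMs) apply the Newton method to the optimality conditions of (1), perturbed by a barrier parameter. Their local theory in Euclidean space is classical. El-Bakry et al. [5] and Yamashita and Yabe [15] analyzed them as perturbed, damped Newton methods. Byrd et al. [3] and Gould et al. [6] studied when one Newton step per barrier parameter suffices. The latter authors obtained rates arbitrarily close to quadratic and extended the analysis to parameterized nonlinear systems [7]. Armand and Benoist [2] showed that the iterates asymptotically follow the central path.

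On manifolds, Lai and Yoshise [8] proved local superlinear and quadratic convergence of an IPM with slack variables and damped steps. Superlinear convergence has since been shown for an IPM on Lie groups [14] and for a method that avoids quadratic subproblems [13]. Obara, Okuno, and Takeda [9] extended the extrapolation of [6] to RNLO (1). Their method takes a full step and has no slack variables, so the strict feasibility of the new point has to be proved. Their main result [9, Theorem 4.2] is local superlinear and near-quadratic convergence.

The only earlier proof of that theorem known to us is the original one, which rests on eleven lemmas and a proposition. It estimates the constraints and multipliers separately for active and inactive indices, expands the residual on the tangent space of each iterate, and compares the iterates with the central path through the implicit function theorem.

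### 1.1 Our Contribution

We work in one fixed chart. Let $u$ be the primal-dual error, and let $u^+$ be the error after a Newton step with barrier parameter $\mu$. The proof rests on the formula

$$
u^+=\mu v+O\big((|u|+\mu)^2\big),
\tag{2}
$$

in which the vector $v$ does not depend on $u$ or $\mu$. It yields the following results.

1. We prove [9, Theorem 4.2], together with the fact that no inner iteration is needed [9, Theorem 4.1]. Besides (2), the only auxiliary result is the standard nonsingularity of the Jacobian at the solution, whose proof we include.
2. We weaken the hypotheses. Any retraction is allowed, and the Lipschitz condition is imposed only on the pullbacks at the solution.
3. We recover the local convergence of the Riemannian interior point trust region method (RIPTRM) of [10], without the additional Assumption A.9 of [9].

Table 1 compares the two proofs. Statement numbers refer to the extended arXiv version of [9].

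**Table 1** Ingredients of the two proofs.

| Task | Proof in [9] | This paper |
|---|---|---|
| Residual after the step | Pullbacks at each iterate and a comparison of gradients (Lemmas 4.3, 4.6, Proposition 4.1) | Substitution of (2) into the linearization |
| Strict feasibility | Four cases, for constraints and multipliers (Lemmas 4.2, 4.4, 4.5) | Two numbers with positive sum and product are positive |
| Two-sided error bound | Implicit solution map and central path (Lemmas 4.8–4.11) | Division of (2) by $\mu$ |

The individual ideas have precedents. That the connection and the retraction perturb a Newton step only at second order underlies the chart proof of [1, Theorem 6.3.2]; see also [12]. Estimating the step relative to the solution, with $\mu$ treated as an error term, is the approach of [5, 8, 15]. The vector $v$ is the tangent of the central path, and the alignment of Euclidean iterates with it is known [2, 6, 7]. Deducing feasibility from positive complementarity products is familiar from full-step methods for linear optimization [11]. Our simplification is to keep the term $\mu v$ exactly, prove (2) first, and derive everything else from it.

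### 1.2 Paper Organization

Section 2 fixes the notation, and Section 3 recalls the algorithm. The main theorem is proved in Section 4 and applied to the RIPTRM in Section 5. Section 6 concludes. Two standard lemmas are proved in the appendices.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\mathbf 1\in\mathbb R^m$ for the vector of ones. The symbol $\|\cdot\|$ denotes the Riemannian norm on $T_x\mathcal M$ and the product norm on $T_x\mathcal M\times\mathbb R^m\times\mathbb R^n$. A vector or matrix is $O(t)$ if its norm is at most a constant multiple of $t$ for small $t$.

### 2.1 Notation and Terminology from Riemannian Geometry

In a chart, $\bar x\in\mathbb R^d$ denotes the coordinates of $x$, and we identify tangent vectors and operators with their components. On compact subsets of the chart domain, $|\cdot|$ and $\|\cdot\|$ are uniformly equivalent. Let $Q$ be the matrix of the metric, and let $\Gamma^l=(\Gamma^l_{pq})_{p,q}$ be the matrices of Christoffel symbols. They depend smoothly on $\bar x$. For a $C^2$ function $\phi$ with coordinate gradient $\partial\phi$ and coordinate Hessian $\partial^2\phi$,

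$$
Q\operatorname{grad}\phi=\partial\phi,\qquad
Q\operatorname{Hess}\phi=\partial^2\phi-\sum_{l=1}^d(\partial_l\phi)\,\Gamma^l .
\tag{3}
$$

A retraction is a smooth map $\mathrm R\colon T\mathcal M\to\mathcal M$ with $\mathrm R_x(0)=x$ and $\mathrm{DR}_x(0)=\mathrm{id}$. Taylor's theorem gives, locally uniformly in $x$,

$$
\overline{\mathrm R_x(\xi)}=\bar x+\xi+O(|\xi|^2).
\tag{4}
$$

Suppose that a convergent sequence has coordinates $u_k$ in a chart centered at its limit. The convergence is *superlinear* if $|u_{k+1}|=o(|u_k|)$, and of *order at least* $p$ if $|u_{k+1}|=O(|u_k|^p)$. Neither notion depends on the chart, because transition maps are locally bi-Lipschitz. As in [9], *near-quadratic* convergence means order at least $1+r$, where the parameter $r\in(0,1)$ of the algorithm can be prescribed arbitrarily.

### 2.2 Optimality Conditions for RNLO (1)

For $\omega=(x,y,z)\in\mathcal M\times\mathbb R^m\times\mathbb R^n$, put $\mathcal L(\omega):=f(x)-y^\top g(x)+z^\top h(x)$ and $G(x):=\operatorname{diag}(g(x))$, and define

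$$
\Psi(\omega):=\begin{bmatrix}\operatorname{grad}_x\mathcal L(\omega)\\ G(x)y\\ h(x)\end{bmatrix},
\qquad
e:=\begin{bmatrix}0\\ \mathbf 1\\ 0\end{bmatrix}.
$$

Throughout, $\omega^*=(x^*,y^*,z^*)$ satisfies the Karush–Kuhn–Tucker conditions $\Psi(\omega^*)=0$, $g(x^*)\ge0$, and $y^*\ge0$. Let $\mathcal A:=\{i\in\mathcal I: g_i(x^*)=0\}$. We use three conditions at $\omega^*$.

- *Strict complementarity* (SC): $y_i^*+g_i(x^*)>0$ for all $i\in\mathcal I$.
- *Linear independence constraint qualification* (LICQ): the vectors $\operatorname{grad}g_i(x^*)$, $i\in\mathcal A$, and $\operatorname{grad}h_j(x^*)$, $j\in\mathcal E$, are linearly independent.
- *Second-order sufficient condition* (SOSC): $\langle\operatorname{Hess}_x\mathcal L(\omega^*)[\xi],\xi\rangle>0$ for all nonzero $\xi$ in the critical cone $\mathcal C$. Under the SC, $\mathcal C$ is the orthogonal complement of the vectors in the LICQ.

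## 3 The Method

We recall Algorithm 1 of [9]. Given tolerance functions $\varepsilon_{\mathcal L},\varepsilon_C,\varepsilon_E$ and $\mu>0$, let $\mathcal S(\mu)$ be the set of points $\omega$ that satisfy the stopping conditions

$$
\|\operatorname{grad}_x\mathcal L(\omega)\|\le\varepsilon_{\mathcal L}(\mu),\quad
|G(x)y-\mu\mathbf 1|\le\varepsilon_C(\mu),\quad
|h(x)|\le\varepsilon_E(\mu),
\tag{5}
$$

$$
g(x)>0,\quad y>0.
\tag{6}
$$

The Jacobian of $\Psi$ acts on $s=(s_x,s_y,s_z)\in T_x\mathcal M\times\mathbb R^m\times\mathbb R^n$ by

$$
J(\omega)s=
\begin{bmatrix}
\operatorname{Hess}_x\mathcal L(\omega)[s_x]-\sum_i s_{y,i}\operatorname{grad}g_i(x)+\sum_j s_{z,j}\operatorname{grad}h_j(x)\\[2pt]
\big(y_i\langle\operatorname{grad}g_i(x),s_x\rangle+g_i(x)s_{y,i}\big)_{i\in\mathcal I}\\[2pt]
\big(\langle\operatorname{grad}h_j(x),s_x\rangle\big)_{j\in\mathcal E}
\end{bmatrix}.
\tag{7}
$$

When $J(\omega)$ is nonsingular, the *Newton step* and the *extrapolated point* for $(\omega,\mu)$ are

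$$
s:=J(\omega)^{-1}\big(\mu e-\Psi(\omega)\big),\qquad
\omega^+:=\big(\mathrm R_x(s_x),\,y+s_y,\,z+s_z\big).
\tag{8}
$$

**Algorithm 1** (Outer iteration of the Riemannian IPM). The input is a point $\omega_0$ satisfying (6) and a number $\mu_{-1}>0$. For $k=0,1,\dots$:

1. Choose $\mu_k>0$, in such a way that $\mu_k\to0$.
2. Compute the extrapolated point $\omega_k^+$ for $(\omega_k,\mu_k)$.
3. If $\omega_k^+\in\mathcal S(\mu_k)$, set $\omega_{k+1}:=\omega_k^+$. Otherwise, run an inner iteration from $\omega_k^+$ to find $\omega_{k+1}\in\mathcal S(\mu_k)$.

## 4 Local Convergence Analysis

Section 4.1 proves (2) and deduces that the extrapolated point is accepted. Section 4.2 reads off the rates.

### 4.1 Analysis of the Extrapolation

Three assumptions are needed for a single step.

**Assumption B.1** The SC, the LICQ, and the SOSC hold at $\omega^*$.

**Assumption B.2** There are constants $0<a<1<b$ such that $\varepsilon_{\mathcal L}(\mu_k)$, $\varepsilon_C(\mu_k)$, and $\varepsilon_E(\mu_k)$ lie in $[a\mu_k,b\mu_k]$ for all $k\ge-1$.

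**Assumption B.3** For each $\phi\in\{f,g_i,h_j\}$, the pullback $\hat\phi:=\phi\circ\mathrm R_{x^*}$ satisfies $\operatorname{Hess}\hat\phi(\xi)=\operatorname{Hess}\hat\phi(0)+O(\|\xi\|)$.

Assumptions B.1 and B.2 are A.1 and A.2 of [9], where the latter is also applied to $\mu_{-1}$ in the first iteration. Assumption B.3 is the case $x=x^*$ of A.6 and holds for $C^3$ functions.

**Lemma 4.1** *Under Assumption B.1, $A:=J(\omega^*)$ is nonsingular.*

*Proof* See Appendix A. ∎

Define $v:=A^{-1}e$. Identify $T_{x^*}\mathcal M$ with $\mathbb R^d$ by an orthonormal basis. Since $\mathrm{DR}_{x^*}(0)=\mathrm{id}$, the map $\bar x:=\mathrm R_{x^*}^{-1}(x)$ is a chart around $x^*$. In this chart, the coordinate expression of a function $\phi$ is the pullback $\hat\phi$ of Assumption B.3. We write

$$
u:=(\bar x,\;y-y^*,\;z-z^*)
$$

for the coordinates of $\omega$, and similarly $u^+,u_k,u_k^+$ for those of $\omega^+,\omega_k,\omega_k^+$.

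**Lemma 4.2** *Under Assumptions B.1 and B.3, there exist $\eta>0$ and $C\ge1$ with the following property. If $\mu\ge0$ and $\rho:=|u|+\mu\le\eta$, then (8) is well defined, $\omega^+$ lies in the chart domain, and*

$$
|u|\le C\|\Psi(\omega)\|,\qquad \|s\|\le C\rho,
\tag{9}
$$

$$
|u^+-\mu v|\le C\rho^2,\qquad \|\Psi(\omega^+)-\mu e\|\le C\rho^2 .
\tag{10}
$$

*Proof* Let $P(u):=\operatorname{diag}(Q(\bar x),I_m,I_n)$. Then $P(0)=I$ and $P(u)e=e$, and $P$ and $P^{-1}$ are bounded near $0$. Put $F(u):=P(u)\Psi(\omega)$ and $B(u):=P(u)J(\omega)$. By (3) and (7),

$$
F=\begin{bmatrix}\partial_{\bar x}\mathcal L\\ Gy\\ h\end{bmatrix},
\qquad
B=\mathrm DF-\operatorname{diag}\Big(\sum_{l=1}^d(\partial_l\mathcal L)\,\Gamma^l,\;0,\;0\Big).
$$

The map $\partial_{\bar x}\mathcal L$ is $C^1$ and vanishes at $u=0$. Hence $B(u)=\mathrm DF(u)+O(|u|)$ and $\mathrm DF(0)=B(0)=A$.

The entries of $\mathrm DF$ are polynomials in $y$, $z$, and the derivatives of $\hat f,\hat g_i,\hat h_j$ of order at most two. Each of these quantities differs from its value at $u=0$ by $O(|u|)$; for the second derivatives, this is Assumption B.3. Thus $\mathrm DF(u)=A+O(|u|)$. Since $F(u)=\int_0^1\mathrm DF(tu)u\,dt$, we obtain

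$$
F(u)=Au+O(|u|^2),\qquad B(u)=A+O(|u|).
\tag{11}
$$

As $A$ is nonsingular, (11) gives the first bound in (9) and shows that $B(u)^{-1}$ exists and is bounded near $0$.

Multiplying the Newton equation by $P(u)$ turns it into $B(u)s=\mu e-F(u)$. Since $Av=e$, it follows from (11) that

$$
B(u)\,(u+s-\mu v)=\big(B(u)-A\big)(u-\mu v)-\big(F(u)-Au\big)=O(\rho^2).
$$

Therefore $u+s=\mu v+O(\rho^2)$, and in particular $s=O(\rho)$. For small $\rho$, the point $\omega^+$ thus lies in the chart domain, and (4) gives

$$
u^+=u+s+O(|s|^2)=\mu v+O(\rho^2).
$$

Substituting this into (11) yields $F(u^+)=\mu e+O(\rho^2)$. Hence $\Psi(\omega^+)-\mu e=P(u^+)^{-1}\big(F(u^+)-\mu e\big)=O(\rho^2)$. ∎

The barrier parameters enter the one-step analysis through the quantity

$$
\theta_k:=\frac{(\mu_{k-1}+\mu_k)^2}{\mu_k}=\frac{\mu_{k-1}^2}{\mu_k}+2\mu_{k-1}+\mu_k .
\tag{12}
$$

By the SC, we can fix $\sigma\in(0,\eta]$ so small that

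$$
y_i+g_i(x)>0\quad\text{for all } i\in\mathcal I\text{ and all }\omega\in\mathcal U:=\{\omega:|u|<\sigma\}.
\tag{13}
$$

**Theorem 4.1** *Under Assumptions B.1–B.3, there exist $K,\delta>0$, depending only on the problem, $\omega^*$, $\mathrm R$, $a$, $b$, and $\sigma$, with the following property. If $\omega_k\in\mathcal U\cap\mathcal S(\mu_{k-1})$ and $\theta_k\le\delta$, then the Newton step $s_k$ for $(\omega_k,\mu_k)$ is well defined, $\omega_k^+\in\mathcal U\cap\mathcal S(\mu_k)$, and*

$$
\Big|\frac{u_k^+}{\mu_k}-v\Big|\le K\theta_k,\qquad \|s_k\|\le K\theta_k .
\tag{14}
$$

*Proof* Put $\kappa:=C(3b+\sqrt m)$ and $K:=C\kappa^2$. Choose $\delta>0$ with

$$
\kappa\delta\le\eta,\qquad K\delta\le a,\qquad(|v|+1)\delta<\sigma .
$$

By (5) and Assumption B.2, $\|\Psi(\omega_k)\|\le(3b+\sqrt m)\mu_{k-1}$. Lemma 4.2 with $\mu=0$ then gives $|u_k|\le\kappa\mu_{k-1}$. Hence $\rho:=|u_k|+\mu_k\le\kappa(\mu_{k-1}+\mu_k)$, and (12) implies

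$$
\rho\le\kappa\theta_k\le\eta,\qquad C\rho^2\le K\theta_k\mu_k\le a\mu_k .
$$

Lemma 4.2 with $\mu=\mu_k$ now yields (14) and

$$
\|\Psi(\omega_k^+)-\mu_ke\|\le a\mu_k .
\tag{15}
$$

By (14) and $\mu_k\le\theta_k\le\delta$, we have $|u_k^+|\le(|v|+1)\mu_k<\sigma$, so $\omega_k^+\in\mathcal U$. By (15) and Assumption B.2, $\omega_k^+$ satisfies (5) with $\mu=\mu_k$.

Finally, write $\omega_k^+=(x,y,z)$. For every $i\in\mathcal I$, the product $y_ig_i(x)$ is at least $(1-a)\mu_k>0$ by (15), and the sum $y_i+g_i(x)$ is positive by (13). Both numbers are therefore positive, which is (6). ∎

### 4.2 Local Near-Quadratic Convergence of Algorithm 1

Two further assumptions concern the whole run.

**Assumption B.4** $\mu_{k-1}^2=o(\mu_k)$ and $\mu_k=o(\mu_{k-1})$.

**Assumption B.5** $\omega_0\in\mathcal U\cap\mathcal S(\mu_{-1})$, and $\theta_k\le\delta$ for all $k\ge0$.

Assumption B.4 consists of A.3 and A.8 of [9]. It implies $\theta_k\to0$, and it holds for the update rule

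$$
\mu_{k+1}=c\,\mu_k^{1+r},\qquad 0<c<1,\quad 0<r<1,\quad 0<\mu_0\le1 .
\tag{16}
$$

Assumption B.5 makes explicit the words "sufficiently close" and "sufficiently small" in the initial condition A.7 of [9]; see Remark 4.1.

**Theorem 4.2** *Under Assumptions B.1–B.5, Algorithm 1 sets $\omega_{k+1}=\omega_k^+$ for all $k\ge0$, and $\{\omega_k\}$ converges superlinearly to $\omega^*$. Under the update rule (16), the order of convergence is at least $1+r$; that is, the convergence is near-quadratic.*

*Proof* By Theorem 4.1 and induction, $\omega_{k+1}=\omega_k^+\in\mathcal U\cap\mathcal S(\mu_k)$ for all $k\ge0$. Since $\theta_k\to0$, (14) gives

$$
\frac{u_{k+1}}{\mu_k}\longrightarrow v .
$$

In particular, $u_k\to0$. If $m\ge1$, then $v=A^{-1}e\ne0$, and so

$$
\frac{|u_{k+1}|}{|u_k|}=(1+o(1))\frac{\mu_k}{\mu_{k-1}}\to0 .
$$

Under (16), the same limit gives $|u_{k+1}|/|u_k|^{1+r}\to c\,|v|^{-r}$.

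If $m=0$, then $e=0$, and (8) does not depend on $\mu$. In this case, (10) with $\mu=0$ gives $|u_{k+1}|\le C|u_k|^2$, which implies both rates. ∎

**Remark 4.1** Assumption B.5 adds nothing to the hypotheses used in [9]. The proofs of Lemmas 4.3–4.5 and Proposition 4.1 there take "sufficiently small" to mean that $\mu_k\le\mu_{k-1}$ and that $\mu_{k-1}^2/\mu_k$ is small, and the induction in Lemma 4.10 uses this from $k=0$ on. These conditions make $\theta_k\le4\mu_{k-1}^2/\mu_k$ small.

Concretely, a fixed sequence satisfying Assumption B.4 violates $\theta_k\le\delta$ only finitely often. The bound therefore holds along every tail whose first term, taken as $\mu_{-1}$, is small enough. For the rule (16) with $c\mu_{-1}^{1+r}\le\mu_0\le\mu_{-1}\le1$, we have $\theta_k\le4\mu_{-1}^{1-r}/c$ for all $k\ge0$. It then suffices that $\mu_{-1}\le(c\delta/4)^{1/(1-r)}$.

Some such reading of A.7 is necessary, since asymptotic conditions do not control the first step. Consider minimizing $x\in\mathbb R$ subject to $x\ge0$, with $\mathrm R_x(\xi)=x+\xi$ and all tolerances equal to $\mu$. For $\mu_{-1}=t\in(0,1)$, the point $\omega_0=(t,1-t)$ lies in $\mathcal S(t)$, and it tends to $\omega^*=(0,1)$ as $t\to0$. The extrapolation gives $x_0^+=(\mu_0-t^2)/(1-t)$, which violates (6) whenever $\mu_0\le\mu_{-1}^2$.

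## 5 Application to the RIPTRM for RNLO (1) with $\mathcal E=\emptyset$

Let $\mathcal E=\emptyset$ and $\omega=(x,y)$. For $\omega$ satisfying (6), define

$$
\begin{aligned}
H(\omega)[\xi]&:=\operatorname{Hess}_x\mathcal L(\omega)[\xi]+\sum_{i\in\mathcal I}\frac{y_i}{g_i(x)}\langle\operatorname{grad}g_i(x),\xi\rangle\operatorname{grad}g_i(x),\\
q_\mu(x)&:=\operatorname{grad}f(x)-\sum_{i\in\mathcal I}\frac{\mu}{g_i(x)}\operatorname{grad}g_i(x).
\end{aligned}
$$

We consider the RIPTRM of [10] with exact subproblem solutions, as in [9, Algorithm 2]. Only the first trial of each inner iteration matters here. At $(\omega,\mu)=(\omega_k,\mu_k)$, the method computes a global solution $s_x$ of

$$
\underset{\xi\in T_x\mathcal M}{\text{minimize}}\quad\tfrac12\langle H(\omega)[\xi],\xi\rangle+\langle q_\mu(x),\xi\rangle
\quad\text{subject to}\quad\|\xi\|\le\Delta_k .
\tag{17}
$$

By construction, the initial radii $\Delta_k$ are bounded below by a fixed $\underline\Delta>0$. The method then sets

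$$
s_{y,i}=-y_i+\frac{\mu-y_i\langle\operatorname{grad}g_i(x),s_x\rangle}{g_i(x)},\qquad i\in\mathcal I .
\tag{18}
$$

The trial point $(\mathrm R_x(s_x),y+s_y)$ becomes $\omega_{k+1}$ if it lies in $\mathcal S(\mu_k)$ and the smallest eigenvalue of $H$ there is at least $-\varepsilon_S(\mu_k)$, where $\varepsilon_S\ge0$ is a further tolerance function.

### 5.1 Local Near-Quadratic Convergence of the RIPTRM

**Lemma 5.1** *Under Assumption B.1, $H(\omega)$ is positive definite for every $\omega$ that satisfies (6) and is close enough to $\omega^*$.*

*Proof* See Appendix B. ∎

**Corollary 5.1** *Suppose Assumptions B.1–B.5, with $\sigma$ so small that Lemma 5.1 applies on $\mathcal U$ and with $\delta\le\underline\Delta/K$. Then the RIPTRM accepts its first trial point in every outer iteration, and its iterates coincide with those of Algorithm 1. In particular, they converge superlinearly to $\omega^*$, and near-quadratically under (16).*

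*Proof* Let $\omega_k\in\mathcal U\cap\mathcal S(\mu_{k-1})$, and let $(s_x,s_y)$ be the Newton step for $(\omega_k,\mu_k)$. The second block of the Newton equation is (18). Substituting it into the first block gives $H(\omega_k)[s_x]=-q_{\mu_k}(x_k)$. By Lemma 5.1, $s_x$ is thus the unique unconstrained minimizer of the objective in (17). By (14), $\|s_x\|\le K\delta\le\Delta_k$, so $s_x$ is also the unique solution of (17).

The first trial point is therefore $\omega_k^+$. It lies in $\mathcal U\cap\mathcal S(\mu_k)$ by Theorem 4.1, and $H(\omega_k^+)$ is positive definite by Lemma 5.1. Hence it is accepted. Induction and Theorem 4.2 finish the proof. ∎

## 6 Conclusion

We derived the local convergence theorem of [9] from the single expansion (2). The manifold enters only through the metric, which scales the Newton equation, and through the Christoffel symbols and the retraction, which change the new point by $O(\rho^2)$. This explains why a second-order retraction is unnecessary. The argument depends on the nonsingularity of $J(\omega^*)$, so the degenerate problems raised in [9, Section 7] are beyond its scope.

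## Appendix A Proof of Lemma 4.1

This is the standard argument; compare [8, Theorem 3.1]. Let $J(\omega^*)s=0$. By the SC, the second block of (7) gives $\langle\operatorname{grad}g_i(x^*),s_x\rangle=0$ for $i\in\mathcal A$ and $s_{y,i}=0$ for $i\notin\mathcal A$. Together with the third block, this shows that $s_x\in\mathcal C$.

Taking the inner product of the first block with $s_x$ leaves $\langle\operatorname{Hess}_x\mathcal L(\omega^*)[s_x],s_x\rangle=0$, so $s_x=0$ by the SOSC. The first block is now a vanishing linear combination of the vectors in the LICQ. Hence the remaining components of $s$ are zero. ∎

## Appendix B Proof of Lemma 5.1

We adapt the usual compactness proof of Debreu's lemma [4]. If the claim fails, there are points $\omega^\nu=(x^\nu,y^\nu)\to\omega^*$ satisfying (6) and unit vectors $\xi^\nu\in T_{x^\nu}\mathcal M$ with

$$
\langle\operatorname{Hess}_x\mathcal L(\omega^\nu)[\xi^\nu],\xi^\nu\rangle
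+\sum_{i\in\mathcal I}\frac{y_i^\nu}{g_i(x^\nu)}\langle\operatorname{grad}g_i(x^\nu),\xi^\nu\rangle^2\le0 .
$$

Along a subsequence, $\xi^\nu$ converges in the chart to a unit vector $\xi\in T_{x^*}\mathcal M$. The first term converges, and every term of the sum is nonnegative. Hence $\langle\operatorname{Hess}_x\mathcal L(\omega^*)[\xi],\xi\rangle\le0$, and every term of the sum is bounded.

For $i\in\mathcal A$, the SC gives $y_i^\nu/g_i(x^\nu)\to\infty$, which forces $\langle\operatorname{grad}g_i(x^*),\xi\rangle=0$. Thus $\xi\in\mathcal C\setminus\{0\}$, contradicting the SOSC. ∎
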